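# Tight second-stage formulations with few integer variables for totally unimodular two-stage stochastic $p$-order conic mixed integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two-stage stochastic and distributionally robust programs whose integer recourse problem is totally unimodular and has a sum of $l_p$-norms, each with $m$ rows, in its objective. Bansal and Zhang showed that scenario-based conic mixed integer rounding (MIR) cuts convexify such second stages for $p=1$. For $p\ge2$ they obtained an approximation without an error bound. For every fixed real $p>1$, we give a conic formulation that is tight up to a factor $1+\varepsilon$ in each norm and replaces all second-stage integer variables by $O(\log\log m+\log(1/\varepsilon))$ binary variables per norm. For integer $p$, rational data and bounded residuals, we give an exact partial convex hull with logarithmically many binary variables per norm, of polynomial size when $p=2$. For general integer first-stage variables, we prove worst-case lower bounds against convex formulations of any size. They show that the first construction is optimal to within $1+o(1)$ integer variables per norm when $\varepsilon\to0$ and $\log(1/\varepsilon)=o(\log m)$. For $p=2$ they also determine, up to a constant factor, the number needed for exactness. If the first stage is binary and only a bounded number of norms are coupled together, no second-stage integer variables are needed. Finally, the worst-case factor of the conic MIR approximation is exactly $m^{1-1/p}$.

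**Keywords** Two-stage stochastic conic mixed integer program · Scenario-based cuts · Partial convex hull · Total unimodularity · Number of integer variables

## 1 Introduction

This paper concerns the two-stage stochastic $p$-order conic mixed integer programs (TSS-CMIPs) of Bansal and Zhang [7] and their distributionally robust versions (TSDR-CMIPs). Both have the form

$$\min\Big\{f(x):=c^\top x+\sup_{P\in\mathfrak P}\sum_{\omega\in\Omega}P_\omega Q_\omega(x)\ :\ x\in X\Big\},\tag{1}$$

where $X\subseteq\mathbb Z^{n_1}$, the scenario set $\Omega$ is finite, and $\mathfrak P$ is a nonempty set of distributions on $\Omega$ (a singleton for a TSS-CMIP). The recourse function and the second-stage feasible set are

$$Q_\omega(x):=\inf\{g_\omega^\top y+\hat g_\omega^\top d:(y,d)\in\mathcal K_\omega(x)\},$$

$$\mathcal K_\omega(x):=\big\{(y,d)\in\mathbb Z^n\times\mathbb R_+^{J}:\ W_\omega y\ge r_\omega-T_\omega x,\ \ \|E^j_\omega y+F^j_\omega x-h^j_\omega\|_p\le d^j,\ j\in J\big\}.$$

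Here $1\le p<\infty$ and $h_\omega^j\in\mathbb R^m$. Cones with fewer than $m$ rows are padded with zero rows. We drop $\omega$ when discussing a single scenario, and write

$$z^j:=E^jy+F^jx.$$

We assume throughout that:

- (A1) $r$, $T$ and all $F^j$ are integral, and $\hat g\ge0$.
- (A2) The matrix obtained by stacking $W$ and all $E^j$ is totally unimodular (TU).

Assumption (A2) covers the following structures of [7], in which cone $j$ acts on its own block $y^j$ of variables. We keep the labels used there.

- (b) Each $y^j$ is a scalar, its coefficient in every row of cone $j$ is 1, and $W$ is TU.
- (c) $W$ and all $E^j$ are arc–node incidence matrices.
- (d) All $E^j$ are TU, and $W$ is an identity or zero matrix.

The main result of [7] (Theorems 6 and 7 there) adds one conic MIR cut for each row of each cone and relaxes the integrality of $y$. For $p=1$ this gives $\operatorname{conv}\mathcal K(x)$ for all $x\in X$. For $p\ge2$ it gives a relaxation, for which no error bound is proved. We obtain exact and nearly exact formulations for $p>1$, in the following sense.

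**Definition 1** A *formulation with $k$ integer variables* is a convex set $\mathcal C$ of points $(x,y,d,u,\beta)$, where $u$ is a real vector of any finite dimension and $\beta\in\mathbb R^k$. Put

$$\mathcal M(x):=\{(y,d):(x,y,d,u,\beta)\in\mathcal C\text{ for some }u\text{ and some }\beta\in\mathbb Z^k\}.$$

For $\gamma\ge1$, the formulation is *$\gamma$-tight* if, for every $x\in X$,

- (V) $\mathcal K(x)\subseteq\mathcal M(x)$, and
- (T) $(y,\gamma d)\in\operatorname{conv}\mathcal K(x)$ for all $(y,d)\in\mathcal M(x)$.

The vector $y$ is continuous in $\mathcal M(x)$. A component that is kept integer is counted by copying it into $\beta$. A 1-tight formulation satisfies $\mathcal K(x)\subseteq\mathcal M(x)\subseteq\operatorname{conv}\mathcal K(x)$, so it gives a *partial convex hull* in the sense of [7]. A formulation is *conic* if it is described by linear, $p$-order cone and second-order cone constraints with real coefficients. Its *size* is the number of variables and constraints. Constants in asymptotic notation may depend on $p$.

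### 1.1 Tight second-stage formulations for $p>1$

We derive one nonlinear cut per cone that allows all integrality restrictions to be dropped (Theorem 1). For $p=1$ this recovers the result of [7]. For $p>1$ the cut is nonconvex, but only through a single scalar. This leads to two conic formulations.

The first is exact when $p$ is an integer, the $h^j$ have common denominator $D$, and the residuals $|z_i^j-h_i^j|$ are at most $U$. It has $\lceil\log_2(m(DU)^p+1)\rceil$ binary variables per cone, and polynomial size for $p=2$ (Theorem 2).

The second needs none of these assumptions. It is $(1+\varepsilon)$-tight and has size polynomial in the dimensions and $1/\varepsilon$ (Theorem 3). When $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln m)$, it uses at most $\Lambda+1+o(1)$ binary variables per cone, where

$$\Lambda:=\log_2\Big(\frac{\sqrt{p-1}}{p}\cdot\frac{\ln m}{\sqrt{8\varepsilon}}\Big).\tag{2}$$

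For example, six binary variables per second-order cone give 1% accuracy for every $m\le10^{10}$.

For a binary first stage, the binary variables can be removed as well in structures (b) and (d), and in structure (c) with a fixed number of cones (Theorem 4).

### 1.2 Optimality of the formulations

With general integer first-stage variables, $\Lambda-o(1)$ integer variables per cone are necessary in the worst case, in the same regime and whatever the size of the formulation. For $p=2$, the worst-case number needed for exactness is $\Theta(\min\{m,\log(mDU)\})$ per cone. Without integer variables the best possible factor is $m^{1-1/p}$, which the conic MIR cuts attain (Proposition 1, Theorem 5 and Corollary 2). Two hardness results explain the restrictions that remain for a binary first stage (Theorem 6).

### 1.3 Organization of this paper

Section 2 discusses earlier work. Section 3 derives the nonlinear cuts, and Sect. 4 turns them into conic formulations. Section 5 treats the extensive formulation, and Sect. 6 treats binary first stages. Section 7 contains the lower bounds, and Sect. 8 concludes. Two proofs are deferred to appendices.

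## 2 Literature review

### 2.1 Convexification of integer recourse and of conic sets

Separable convex integer programs over TU systems can be solved by interpolating the objective between consecutive integers; see Meyer [24] and Miller and Wolsey [25]. Lemma 1 below is the classical fact behind this. Bansal et al. [6] carried such formulations over to two-stage programs, and Ligthart [20] studies the value functions of separable convex integer programs beyond the TU case. An $l_p$-norm with $p>1$ is not separable, and Sect. 7 shows that its value function can be strictly concave.

Atamtürk and Narayanan [3] introduced conic MIR cuts and convexified a second-order conic set with one integer variable. The exact results for $p=2$ in [7] concern that set. Other hull descriptions rest on submodularity in binary variables [2, 18] or on L$^\natural$-convexity [30]. Luo and Mehrotra [22] give a decomposition algorithm for general TSDR-CMIPs with a binary first stage. Nikolova [26] gives approximation schemes for a linear function plus one square root of a linear function over binary sets. We know of no earlier formulation with a guaranteed error for structures (b)–(d) with $p>1$.

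### 2.2 Formulations with few integer variables

Bader et al. [4] use total unimodularity to reduce the number of integer variables in linear integer programs. Cevallos et al. [11] prove lower bounds for linear formulations of limited size.

We use several known devices. The parity argument for lower bounds, and the rotated cone that switches off an unbounded term of a disjunction, are due to Lubin et al. [21]. The logarithmic encoding of a disjunction follows Vielma et al. [29]. Magnanti and Stratila [23] approximate concave functions on geometric grids, and the constant $\sqrt{32\varepsilon}$ that (2) gives at $p=2$ occurs in their count of tangents to the square root. Section 6 uses disjunctive programming [5] and the fact that binary first-stage points define faces, as in [28]. Appendix A is a version of the folding and sawtooth constructions in [8–10].

Our hardness result for one cone is related to Lagarias's work on simultaneous Diophantine approximation [19] and to the hardness of integer optimization over balls, shown by Ari and Hildebrand [1].

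## 3 Partial convex hull for $p$-order conic mixed integer sets

In this section $x\in X$ is fixed. For $\theta\in\mathbb R$ and $t\in\mathbb Z$, define the secant

$$\ell_{\theta,t}(v):=(t+1-v)\,|t-\theta|^p+(v-t)\,|t+1-\theta|^p,$$

and let $\varphi_\theta(v):=\ell_{\theta,\lfloor v\rfloor}(v)$. Thus $\varphi_\theta$ interpolates $|v-\theta|^p$ linearly between consecutive integers. It is convex and equals $\max_{t\in\mathbb Z}\ell_{\theta,t}$.

**Lemma 1** *Let $y\in\mathbb R^n$ satisfy $Wy\ge r-Tx$. There is a finitely supported random vector $Y\in\mathbb Z^n$ with $\mathbb EY=y$ and $WY\ge r-Tx$ such that $Z^j:=E^jY+F^jx$ satisfies*

$$Z_i^j\in\{\lfloor z_i^j\rfloor,\lceil z_i^j\rceil\}\quad\text{for all }i,j.$$

*Moreover, $(y,d)\in\operatorname{conv}\mathcal K(x)$ whenever $d^j\ge\mathbb E\|Z^j-h^j\|_p$ for all $j\in J$.*

*Proof* The polytope

$$\{v:\ Wv\ge r-Tx,\ \ \lfloor y\rfloor\le v\le\lceil y\rceil,\ \ \lfloor z^j\rfloor\le E^jv+F^jx\le\lceil z^j\rceil,\ j\in J\}$$

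contains $y$. By (A1) and (A2) it has a TU constraint matrix and an integral right-hand side, so its vertices are integral [15]. Writing $y$ as a convex combination of vertices defines $Y$.

For the last claim, pair $Y$ with the vector whose $j$th entry is $\|Z^j-h^j\|_p+d^j-\mathbb E\|Z^j-h^j\|_p$. This random point lies in $\mathcal K(x)$ and has mean $(y,d)$. □

The same $Y$ serves all cones. Since $\varphi_\theta$ is affine between consecutive integers and $\mathbb EZ_i^j=z_i^j$, we have

$$\mathbb E|Z_i^j-h_i^j|^p=\varphi_{h_i^j}(z_i^j).\tag{3}$$

Jensen's inequality and the triangle inequality give, respectively,

$$\mathbb E\|Z^j-h^j\|_p\le\Big(\sum_{i=1}^m\varphi_{h_i^j}(z_i^j)\Big)^{1/p},\tag{4}$$

$$\mathbb E\|Z^j-h^j\|_p\le\|z^j-h^j\|_p+m^{1/p}.\tag{5}$$

**Theorem 1** *Let $p\ge1$, and let $\mathcal R(x)$ be the set of $(y,d)\in\mathbb R^n\times\mathbb R^J_+$ that satisfy $Wy\ge r-Tx$ and*

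$$\sum_{i=1}^m\varphi_{h_i^j}(z_i^j)\le(d^j)^p,\qquad j\in J.\tag{6}$$

*Then $\mathcal K(x)\subseteq\mathcal R(x)\subseteq\operatorname{conv}\mathcal K(x)$ for all $x\in X$.*

*Proof* For integral $y$, the left-hand side of (6) equals $\|z^j-h^j\|_p^p$. This gives the first inclusion. The second follows from (4) and Lemma 1. □

For $p=1$, the inequality $\varphi_\theta(v)\le s$ is equivalent to

$$|v-\theta|\le s,\qquad(1-2\mu)(v-\lfloor\theta\rfloor)+\mu\le s,\qquad\text{where }\mu=\theta-\lfloor\theta\rfloor.\tag{7}$$

The second inequality is the conic MIR cut. In this case $\mathcal R(x)$ is convex, so it equals $\operatorname{conv}\mathcal K(x)$, as in [7].

For general $p$, the relaxation of [7] consists of $Wy\ge r-Tx$, the inequalities (7) for each triple $(v,\theta,s)=(z_i^j,h_i^j,s_i^j)$, and $\|s^j\|_p\le d^j$.

**Proposition 1** *The conic MIR relaxation is $m^{1-1/p}$-tight.*

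*Proof* For (V), take $s_i^j=|z_i^j-h_i^j|$. For (T), use (3) with exponent 1 and Hölder's inequality:

$$\mathbb E\|Z^j-h^j\|_p\le\sum_i\mathbb E|Z_i^j-h_i^j|\le\|s^j\|_1\le m^{1-1/p}d^j.$$

Lemma 1 completes the proof. □

**Remark 1** Keeping the original constraints and requiring only the vectors $z^j$ to be integral gives a 1-tight formulation with $m$ integer variables per cone, because then $Z^j=z^j$ in Lemma 1.

## 4 Reformulation of the second stage

Each formulation in this section consists of $Wy\ge r-Tx$ and one system per cone, with its own auxiliary variables. We omit the index $j$ within a system. Since $z$ is linear in $(x,y)$, all constraints are jointly convex in the variables of both stages.

### 4.1 Exact reformulation

The exact result needs the following condition.

- (B) $p$ is an integer, and there are positive integers $D$ and $U$ such that every $Dh^j$ is integral and $\|z^j-h^j\|_\infty\le U$ for all $x\in X$, $(y,d)\in\mathcal K(x)$ and $j\in J$.

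Let $k=\lceil\log_2(m(DU)^p+1)\rceil$, and consider the system

$$|z_i-h_i|\le U,\qquad i=1,\dots,m,\tag{8}$$

$$s_i\ge\ell_{h_i,t}(z_i),\qquad i=1,\dots,m,\quad t\in\mathbb Z,\ |t-h_i|\le U+1,\tag{9}$$

$$D^p\sum_{i=1}^ms_i\le\sum_{b=0}^{k-1}2^b\beta_b,\qquad\big\|(2^{b/p}\beta_b)_{b=0}^{k-1}\big\|_p\le Dd,\qquad0\le\beta\le1.\tag{10}$$

**Theorem 2** *Under (B), the system (8)–(10) gives a 1-tight conic formulation with $\lceil\log_2(m(DU)^p+1)\rceil$ binary variables and size $O(mU+k)$ per cone. For $p=2$, the size can be reduced to $O(m\log(2U)+k)$ per cone, with rational data of polynomial encoding length.*

*Proof* Take a point of $\mathcal K(x)$ and put $s_i=|z_i-h_i|^p=\varphi_{h_i}(z_i)$. Then (8) and (9) hold. The number $D^p\sum_is_i=\sum_i|Dz_i-Dh_i|^p$ is an integer between $0$ and $m(DU)^p$. Let $\beta$ be its binary expansion. Since $\beta_b^p=\beta_b$, the norm in (10) equals $D\|z-h\|_p\le Dd$. This proves (V).

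Conversely, take a solution with integral $\beta$. By (8), the index $t=\lfloor z_i\rfloor$ occurs in (9), so $s_i\ge\varphi_{h_i}(z_i)$. Since $\beta$ is binary, (10) gives $d\ge0$ and

$$D^p\sum_i\varphi_{h_i}(z_i)\le\sum_b2^b\beta_b^p\le D^pd^p.$$

This is (6), so Theorem 1 gives (T).

For $p=2$, the cone in (10) reads $\sum_b2^b\beta_b^2\le D^2d^2$ with $d\ge0$. Appendix A replaces (9) by $O(\log(2U))$ rational linear inequalities per row. □

### 4.2 Reformulation with any prescribed accuracy

We now drop (B). Let $p>1$ and $0<\varepsilon\le1$, and set

$$R:=\frac{m^{1/p}}{\varepsilon},\qquad\delta:=p\sqrt{\frac{8\ln(1+\varepsilon)}{p-1}},\qquad N:=\Big\lceil\frac{\ln m+p\ln(2/\varepsilon)}{\delta}\Big\rceil.\tag{11}$$

The cut (6) needs to be approximated only for norms between $1/2$ and $R$. Below $1/2$ there is at most one integral $z$. Above $R$, the original cone is accurate enough by (5). In between we use chords, whose error we bound by the argument of Hoeffding's lemma [14].

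**Lemma 2** *If $0\le A\le B\le e^\delta A$ and $\lambda\in[0,1]$, then*

$$(\lambda A+(1-\lambda)B)^{1/p}\le(1+\varepsilon)\big(\lambda A^{1/p}+(1-\lambda)B^{1/p}\big).$$

*Proof* The case $A=0$ is trivial. Otherwise let $H(t)=\ln(\lambda A^t+(1-\lambda)B^t)$. Then $H''(t)$ is the variance of a random variable with values in $\{\ln A,\ln B\}$, so $H''\le\delta^2/4$. Hence $H(t)-\delta^2t^2/8$ is concave, and it vanishes at $0$. Comparing its values at $1/p$ and $1$ gives

$$\frac{H(1)}p-H(1/p)\le\frac{(p-1)\delta^2}{8p^2}=\ln(1+\varepsilon).\qquad\square$$

Define intervals $[A_l,B_l]$ for $l=0,\dots,N+1$ by

$$A_0=B_0=\sum_i\operatorname{dist}(h_i,\mathbb Z)^p,\qquad A_{N+1}=B_{N+1}=R^p,$$

$$A_l=2^{-p}e^{(l-1)\delta},\quad B_l=2^{-p}e^{l\delta}\qquad(1\le l\le N).$$

By (11), $B_N\ge R^p$. Let $k=\lceil\log_2(N+2)\rceil$, and let $\operatorname{bin}(l)\in\{0,1\}^k$ be the binary expansion of $l$. With variables $\lambda_l,\lambda_l',\eta,\tau\ge0$, consider the system

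$$\|z-h\|_p\le d,\tag{12}$$

$$s_i\ge\ell_{h_i,t}(z_i),\qquad i=1,\dots,m,\quad t\in\mathbb Z,\ |t-h_i|\le R+1,\tag{13}$$

$$\sum_l(\lambda_l+\lambda_l')=1,\qquad\beta=\sum_l(\lambda_l+\lambda_l')\operatorname{bin}(l),\tag{14}$$

$$\sum_is_i\le\sum_l(\lambda_lA_l+\lambda_l'B_l)+\eta,\qquad\eta^2\le\lambda_{N+1}\tau,\tag{15}$$

$$\sum_l\big(\lambda_lA_l^{1/p}+\lambda_l'B_l^{1/p}\big)\le d.\tag{16}$$

The second constraint in (15) is a rotated second-order cone.

**Theorem 3** *Let $p>1$ be real and $0<\varepsilon\le1$. Under (A1) and (A2) alone, the system (12)–(16) gives a $(1+\varepsilon)$-tight conic formulation with $\lceil\log_2(N+2)\rceil$ binary variables and size $O(m^{1+1/p}/\varepsilon)$ per cone.*

*Proof* There are at most $m(2R+3)$ inequalities (13), and $N=O(m/\varepsilon)$. This gives the size.

To prove (V), take a point of $\mathcal K(x)$. Put $s_i=|z_i-h_i|^p$ and $S=\sum_is_i\le d^p$. Then (12) and (13) hold.

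If $S\ge R^p$, take $\lambda_{N+1}=1$, $\eta=S-R^p$ and $\tau=\eta^2$.

If $S<R^p$, then $S\in[A_l,B_l]$ for some $l\le N$. This is clear when $S\ge2^{-p}$. When $S<2^{-p}$, each $z_i$ is the integer nearest to $h_i$, so $S=A_0$. Write $S=\lambda_lA_l+\lambda'_lB_l$ as a convex combination and put $\eta=\tau=0$. Then (16) follows from the concavity of $S\mapsto S^{1/p}$.

In both cases all other weights are zero, so $\beta$ is binary.

To prove (T), take a solution in which $\beta$ is integral for every cone, and let $Y$ be given by Lemma 1. It suffices to show that $\mathbb E\|Z-h\|_p\le(1+\varepsilon)d$ for each cone.

*Case I: $d\ge R$.* By (5) and (12),

$$\mathbb E\|Z-h\|_p\le d+\varepsilon R\le(1+\varepsilon)d.$$

*Case II: $d<R$.* The vectors $\operatorname{bin}(l)$ are distinct vertices of the unit cube. Hence (14) forces $\lambda_l+\lambda_l'=1$ for a single index $l$. By (16) we have $l\ne N+1$, and then (15) gives $\eta=0$. By (12), $|z_i-h_i|<R$, so $t=\lfloor z_i\rfloor$ occurs in (13) and $s_i\ge\varphi_{h_i}(z_i)$. Using (4), (15), Lemma 2 and (16), we obtain

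$$\mathbb E\|Z-h\|_p\le(\lambda_lA_l+\lambda'_lB_l)^{1/p}\le(1+\varepsilon)\big(\lambda_lA_l^{1/p}+\lambda'_lB_l^{1/p}\big)\le(1+\varepsilon)d.\qquad\square$$

For $p=2$ and $\varepsilon=0.01$ we have $\delta>0.564$. Thus $N\le60$ for $m\le10^{10}$, and six binary variables suffice.

## 5 Scenario-based cuts for the extensive formulation

Choose a $\gamma$-tight formulation for each scenario. Let $\tilde Q_\omega$ and $\tilde f$ be the functions obtained by replacing $\mathcal K_\omega(x)$ with $\mathcal M_\omega(x)$ in (1). Let

$$\mathcal P:=\{(x,(y_\omega,d_\omega)_{\omega\in\Omega}):x\in X,\ (y_\omega,d_\omega)\in\mathcal K_\omega(x)\text{ for all }\omega\}$$

be the feasible set of the extensive formulation, and define $\tilde{\mathcal P}$ likewise from the sets $\mathcal M_\omega(x)$. Part (i) below follows the argument of [7, Theorem 5].

**Corollary 1** *Suppose that $Q_\omega(x)$ is finite for all $x\in X$ and $\omega\in\Omega$, and let $\mathfrak P$ be arbitrary.*

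- *(i) If $\gamma=1$, then $\mathcal P\subseteq\tilde{\mathcal P}\subseteq\operatorname{conv}\mathcal P$, and $\tilde f=f$ on $X$.*
- *(ii) If $c^\top x\ge0$ and all $g_\omega^\top y_\omega\ge0$ on $\mathcal P$, then $\tilde f\le f\le\gamma\tilde f$ on $X$. In particular, a minimizer of $\tilde f$ solves (1) within the factor $\gamma$.*

*Proof* By (V), $\tilde Q_\omega\le Q_\omega$. By (T), every $(y,d)\in\mathcal M_\omega(x)$ satisfies

$$Q_\omega(x)\le g_\omega^\top y+\gamma\hat g_\omega^\top d.$$

For $\gamma=1$ this gives $\tilde Q_\omega=Q_\omega$. The inclusions in (i) follow by fixing $x$, since the convex hull of a product is the product of the convex hulls.

In (ii), property (T) also gives $g_\omega^\top y\ge0$ on $\mathcal M_\omega(x)$, so $Q_\omega\le\gamma\tilde Q_\omega$. Take expectations and the supremum over $\mathfrak P$, and add $c^\top x\ge0$. □

**Remark 2** Consider the facility location model of [7, Sect. 1.3] with integral capacities, and penalize the demand mismatch by its Euclidean norm. The second stage has a transportation matrix and one cone, so (A2) holds. With 16 facilities and 50 retailers, as in [7], it has 800 general integer variables per scenario. For $\varepsilon=0.01$ we get $N=26$, so Theorem 3 replaces them by five binary variables.

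## 6 Structured TSS-CMIPs and TSDR-CMIPs with a binary first stage

For a binary first stage we obtain conic programming equivalents with no integer variables in the second stage.

**Theorem 4** *Let $X\subseteq\{0,1\}^{n_1}$, and fix $p>1$ and a positive integer $\kappa$. Suppose that one of the following holds:*

- *(i) the second stage splits into subproblems that share no $y$ variable and have at most $\kappa$ cones each;*
- *(ii) the second stage has structure (b).*

*Then, for $0<\varepsilon\le1$, there is a $(1+\varepsilon)$-tight conic formulation without integer variables whose size is polynomial in the dimensions and $1/\varepsilon$. Under (B), there is a conic formulation without integer variables, of size polynomial in the dimensions, $D$ and $U$, such that $\mathcal M(x)=\operatorname{conv}\mathcal K(x)$ for all $x\in X$.*

Condition (i) includes structure (d), also with bounds on $y$, and structure (c) with $|J|\le\kappa$.

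*Proof* (i) For one subproblem, take the system of Theorem 3, with $\gamma=1+\varepsilon$, or that of Theorem 2, with $\gamma=1$. Add the bounds $0\le x\le1$. For each binary value $\beta$ of its integer variables, the remaining variables $v=(x,y,d,u)$ range over a set

$$\mathcal C_\beta=\{v:\mathcal Av-b_\beta\in\mathbb K\},$$

where $\mathbb K$ is a product of half-lines, $p$-order cones and second-order cones. With $\nu_\beta,\tau_\beta\ge0$, consider

$$v=\sum_\beta v_\beta,\qquad\sum_\beta\nu_\beta=1,\qquad\mathcal Av_\beta-\nu_\beta b_\beta\in\mathbb K,\qquad\|v_\beta\|_2^2\le\nu_\beta\tau_\beta.\tag{17}$$

If $\nu_\beta=0$, the last two constraints say that $v_\beta=0$. If $\nu_\beta>0$, they can be satisfied exactly when $v_\beta/\nu_\beta\in\mathcal C_\beta$. Hence (17) describes $\operatorname{conv}\bigcup_\beta\mathcal C_\beta$.

A binary $x$ is a vertex of $[0,1]^{n_1}$, so all points used with positive weight have that same $x$. The set of $(y,d)$ allowed by (17) is therefore the convex hull of the previous set $\mathcal M(x)$. Taking this convex hull preserves (V) and (T). So does combining the subproblems, since $\mathcal K(x)$ is the product of their feasible sets. For $\gamma=1$ the resulting set is convex, and hence equals $\operatorname{conv}\mathcal K(x)$.

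Each subproblem needs at most $(2N+4)^\kappa$ copies in the approximate case and $(2m(DU)^p+2)^\kappa$ copies in the exact case. This gives the sizes.

(ii) Apply (17) to the system of each cone separately, without the rows of $W$, and then add $Wy\ge r-Tx$. Property (V) holds as before.

Let $\psi^j(t)=\|\mathbf 1t+F^jx-h^j\|_p$, and let $\bar\psi^j$ be its linear interpolant between consecutive integers, which is convex. The proofs of (T) apply to each cone alone, because they do not use the bound assumed in (B). Thus, for every solution, $(y^j,\gamma d^j)$ lies in the convex hull of the epigraph of $\psi^j$ over $\mathbb Z$. It follows that $\gamma d^j\ge\bar\psi^j(y^j)$.

The vector $Y$ of Lemma 1 has $Y^j\in\{\lfloor y^j\rfloor,\lceil y^j\rceil\}$. Hence $\bar\psi^j(y^j)=\mathbb E\psi^j(Y^j)=\mathbb E\|Z^j-h^j\|_p$, and Lemma 1 gives (T). □

## 7 Optimality of the formulations

Throughout this section $p>1$.

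### 7.1 Lower bounds on the number of integer variables

A *cycle instance* has one cone and no linear constraints. It is specified by lengths $n_l\ge2$ and shifts $\theta_l\in\mathbb R$. Cycle $l$ has one first-stage variable $x_l\in\{0,\dots,n_l\}$ and contributes the rows

$$z_{l,i}=y_{l,i}-y_{l,i+1}\quad(1\le i<n_l),\qquad z_{l,n_l}=y_{l,n_l}-y_{l,1}+x_l,$$

with $h_{l,i}=\theta_l$. Such an instance has both structures (c) and (d).

As $y$ ranges over the integral vectors, $(z_{l,i})_i$ ranges over all integral vectors with sum $x_l$. For integral $v$ we have $|v-\theta|^p\ge\ell_{\theta,0}(v)$, with equality at $0$ and $1$. The least value of $d$ on $\mathcal K(x)$, and hence on its convex hull, is therefore $\Sigma(x)^{1/p}$, where

$$\Sigma(x):=\sum_l\big(n_l|\theta_l|^p+a_lx_l\big),\qquad a_l:=|1-\theta_l|^p-|\theta_l|^p.\tag{18}$$

The function $\Sigma$ is affine. Adding the constraints $0\le z\le1$ preserves this minimum and structure (c). We call the result a *bounded* cycle instance.

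**Lemma 3** *Suppose that a cycle instance, bounded or not, has $M$ first-stage points with even coordinates such that the values $S,S'$ of $\Sigma$ at any two of them satisfy*

$$\Big(\frac{S+S'}2\Big)^{1/p}>\gamma\,\frac{S^{1/p}+S'^{1/p}}2.\tag{19}$$

*Then every $\gamma$-tight formulation of $|J|$ independent copies of the instance has at least $|J|\log_2M$ integer variables.*

*Proof* There are $M^{|J|}$ ways to choose one of these points in each copy. For each choice, take a point of $\mathcal K(x)$ with every $d^j$ minimal, and lift it by (V) to a point of $\mathcal C$ with integral $\beta$.

If $2^k<M^{|J|}$, two of the vectors $\beta$ agree modulo 2. The midpoint of the two lifted points lies in $\mathcal C$, has integral $\beta$, and has its first-stage part in $X$. In a copy where the two choices differ, (T) and (18) give the reverse of (19). This is a contradiction. □

If $S'=e^tS>0$, then (19) is equivalent to $G(t)>\ln\gamma$, where

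$$G(t):=\frac1p\ln\cosh\frac t2-\ln\cosh\frac t{2p}.$$

For $t>0$ we have $G'(t)=\frac1{2p}(\tanh\frac t2-\tanh\frac t{2p})>0$. Also $G(0)=0$, and $G(t)\to(1-1/p)\ln2$ as $t\to\infty$. Hence, for $1\le1+\varepsilon<2^{1-1/p}$, there is a unique $\delta^*\ge0$ with $G(\delta^*)=\ln(1+\varepsilon)$. Since $G(t)=\frac{p-1}{8p^2}t^2+O(t^4)$,

$$\delta^*/\delta\to1\qquad\text{as }\varepsilon\to0.\tag{20}$$

**Theorem 5** *Let $m\ge4$. Each of the following holds for some second stage with structure (c), general integer first-stage variables, and any prescribed number $|J|\ge1$ of cones.*

- *(i) Every $\gamma$-tight formulation without integer variables has $\gamma\ge m^{1-1/p}$.*
- *(ii) Let $1\le1+\varepsilon<2^{1-1/p}$, and let $L$ be an integer with $1\le L\le m/4$. Every $(1+\varepsilon)$-tight formulation has at least*
$$|J|\log_2\frac{\ln(m/L-2)}{\delta^*+2^{1-L}}$$
*integer variables.*
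- *(iii) Let $p=2$, and let $D,U$ be positive integers. Condition (B) holds, and every 1-tight formulation has at least*
$$|J|\max\big\{\log_2(m/2),\ \min\{\lfloor m/2\rfloor,\lfloor\log_2(DU)\rfloor\}\big\}$$
*integer variables.*

*Proof* In each part we describe one cycle instance and take $|J|$ copies of it.

(i) Take one cycle of length $m$ with shift $0$, so that $\Sigma(x)=x$. Lift the feasible points with $(x,d)=(0,0)$ and $(x,d)=(m,m^{1/p})$, and combine them with weights $1-1/m$ and $1/m$. The result has $x=1$ and $d=m^{1/p-1}$. Property (T) requires $\gamma d\ge1$.

(ii) Let cycle $0$ have length $m-2L$ and shift $0$. For $l=1,\dots,L$, let cycle $l$ have length 2 and a shift $\theta_l\in[0,1/2]$ with $a_l=2^{-l}$. Such a shift exists by continuity. Then

$$\Sigma(x)=\Sigma(0)+x_0+\sum_{l=1}^L2^{-l}x_l,\qquad0\le\Sigma(0)\le L.$$

On even points, the last sum takes all multiples of $2^{1-L}$ in $[0,2)$. The values of $\Sigma$ on even points thus form an arithmetic progression with step $2^{1-L}$. It starts at or below $L$ and ends at or above $m-2L$. For every $\xi\in[L,m-2L]$, it has a term in

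$$[\xi,\xi+2^{1-L})\subseteq[\xi,\xi e^{2^{1-L}}).$$

Put $\Delta=\delta^*+2^{1-L}$. Choose such a term for each $\xi=Le^{i\Delta}$ with $0\le i\le\lfloor\ln(m/L-2)/\Delta\rfloor$. The logarithms of any two chosen terms differ by more than $\delta^*$, so (19) holds with $\gamma=1+\varepsilon$. Lemma 3 gives the bound.

(iii) For $\gamma=1$, strict concavity gives (19) whenever $S\ne S'$. The bounded version of the instance in (i) satisfies (B), and $\Sigma$ takes $\lfloor m/2\rfloor+1$ values on its even points. This gives the first term of the maximum.

For the second term, let $L=\min\{\lfloor m/2\rfloor,\lfloor\log_2(DU)\rfloor\}$, and let $\chi\in\{0,1\}$ be the parity of $D$. Take the bounded instance with $L$ cycles of length 2 and shifts

$$\theta_l=\frac{D+\chi-2^l}{2D},\qquad\text{so that}\quad a_l=\frac{2^l-\chi}{D},\qquad l=1,\dots,L.$$

Each $D\theta_l$ is an integer, and $0<a_l\le U$. Every residual is at most $(1+a_l)/2\le U$ in absolute value, so (B) holds. Each $a_l$ exceeds the sum of the preceding ones, so $\Sigma$ takes distinct values at the $2^L$ even points. Apply Lemma 3 to the better of the two instances. □

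Part (i) shows that the factor in Proposition 1 is exact. It also shows that no family of convex scenario-based cuts extends the convex hull statement of [7] to $p>1$ in general. Parts (ii) and (iii) match the formulations of Sect. 4, as follows.

**Corollary 2** *Fix $p>1$ and let $m\ge4$. Let $k^*$ be the least number such that every second stage with $|J|$ cones of $m$ rows satisfying (A1) and (A2) has a $(1+\varepsilon)$-tight formulation with at most $k^*|J|$ integer variables.*

- *(i) If $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln m)$, then $\Lambda-o(1)\le k^*\le\Lambda+1+o(1)$, with $\Lambda$ as in (2).*
- *(ii) There is $\varepsilon_p>0$ such that $k^*=\Theta(\min\{m,\ \log\log m+\log(1/\varepsilon)\})$ for all $m\ge4$ and $0<\varepsilon\le\varepsilon_p$.*
- *(iii) For $p=2$, $\varepsilon=0$ and second stages satisfying (B), the corresponding number is $\Theta(\min\{m,\log(mDU)\})$.*

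*Proof* (i) In this regime $N+2=(1+o(1))\ln m/\delta=(1+o(1))2^\Lambda$, so Theorem 3 gives the upper bound. For the lower bound, apply Theorem 5(ii) with $L=\lceil\log_2(1/\varepsilon)\rceil$. Then $2^{1-L}=o(\delta)$ and $\ln(m/L-2)=(1-o(1))\ln m$, and (20) gives the claim.

(ii) The upper bound follows from Theorem 3 and Remark 1. For the lower bound, (20) gives $\delta^*=O(\sqrt\varepsilon)$. Theorem 5(ii) with $L=1$ gives $k^*\ge\log_2\ln m-O(1)$. With $L=\min\{\lfloor m/4\rfloor,\lceil\log_2(1/\varepsilon)\rceil\}$ it gives $k^*\ge L/2-O(1)$. Finally, $k^*\ge1$ by Lemma 3, applied to the points $x=0$ and $x=2$ of the instance in Theorem 5(i). These three bounds imply the claim.

(iii) Combine Theorem 2, Remark 1 and Theorem 5(iii). □

### 7.2 Hardness of the second stage

The next result concerns second stages with no first-stage variables, so it applies to binary first stages as well.

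**Theorem 6**

- *(i) Given $h\in\{0,\frac12\}^m$, a rational $g$ with $\|g\|_2<1$, and a rational $\zeta>0$ encoded in binary, it is NP-hard to compute $\inf\{\|y-h\|_2-g^\top y:y\in\mathbb Z^m\}$ within additive error $\zeta$.*
- *(ii) Fix $p>1$ and $m\ge4$, and let $|J|$ be part of the input. For structure (c) and $\hat g\ge0$, it is NP-hard to approximate the minimum of $\hat g^\top d$ over $\mathcal K$ within any constant factor below $\lfloor m/2\rfloor^{1-1/p}$. Under the Unique Games Conjecture, the same holds for every constant factor below $m^{1-1/p}$.*

*Proof* See Appendix B. □

Unless P = NP, part (i) rules out an exact continuous formulation for $p=2$ that can be built and optimized in polynomial time, even for one cone with $E=I$. It also rules out polynomial dependence on the logarithm of the accuracy. Part (ii) shows that the bound on $\kappa$ in Theorem 4 cannot be dropped for such polynomial-time formulations. A proof of the Unique Games Conjecture [16] has been announced in [27]. Only the last sentence of Theorem 6 depends on that conjecture.

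## 8 Conclusion

We extended the second-stage convexification of [7] from $p=1$ to all real $p>1$ with any prescribed accuracy, and obtained an exact partial convex hull under (B). For a general integer first stage, some second-stage integer variables are unavoidable. We determined their worst-case number for small $\varepsilon$ up to a constant factor, and to within $1+o(1)$ per cone when $\varepsilon\to0$ and $\ln(1/\varepsilon)=o(\ln m)$. An equally sharp count for smaller $\varepsilon$ remains open. We have not tested the formulations computationally.

## Appendix A: Completion of the proof of Theorem 2

Let $p=2$ and $L=\lceil\log_2(U+1)\rceil$. For one row, put $v=z_i-\lfloor h_i\rfloor$ and $\mu=h_i-\lfloor h_i\rfloor$. Then (8) gives $|v|\le2^L$, and

$$\varphi_{h_i}(z_i)=\varphi_0(v)-2\mu v+\mu^2.$$

It therefore suffices to represent $\varphi_0(v)\le s$ for $|v|\le2^L$. We claim that this inequality holds if and only if there are $v_0,\dots,v_L$ with

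$$v_0\ge|v|,\qquad v_l\ge|v_{l-1}-2^{L-l}|\quad(1\le l\le L),\qquad v_L\le1,$$

$$s\ge v_L+\sum_{l=1}^L\big(2^{L-l+1}v_{l-1}-4^{L-l}\big).$$

The function $\varphi_0$ is even, nondecreasing on $\mathbb R_+$, and equal to the identity on $[0,1]$. For integral $t$ it satisfies $\varphi_0(v)=\varphi_0(v-t)+2tv-t^2$, because both sides agree at the integers and are affine between them. Every solution of the system thus satisfies $\varphi_0(v)\le\varphi_0(v_0)$ and

$$\varphi_0(v_{l-1})\le\varphi_0(v_l)+2^{L-l+1}v_{l-1}-4^{L-l},\qquad l=1,\dots,L.$$

Summing these inequalities and using $\varphi_0(v_L)=v_L$ gives $\varphi_0(v)\le s$.

Conversely, take $v_0=|v|$ and $v_l=|v_{l-1}-2^{L-l}|$. By induction $v_l\le2^{L-l}$, and all the inequalities just summed are equalities. □

## Appendix B: Proof of Theorem 6

The notation in each part is local to that part.

### Appendix B.1: Proof of part (i)

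Take a graph with vertices $1,\dots,n$ and $e\ge1$ edges. Let $\nu$ be the least number of edges left uncut by a bipartition of the vertices. Computing $\nu$ is NP-hard [13].

Write $\langle t\rangle=\operatorname{dist}(t,\mathbb Z)$, and note that $t\mapsto\langle t\rangle^2$ is 1-Lipschitz. Set $B=100e^3$ and $M=20(e+2Bn)$. Define $w\in\mathbb Z^m$ and $h$, with $m=e+Bn$, as follows. Each edge $uv$ gives one coordinate $(w_i,h_i)=(M^u-M^v,\frac12)$. Each vertex $u$ gives $B$ coordinates $(w_i,h_i)=(2M^u,0)$.

Let $\rho(\tau)$ be the Euclidean distance from $h+\tau w$ to $\mathbb Z^m$. It is continuous and has period 1. Let $\rho_*$ be its minimum. With $\theta_u=\tau M^u$,

$$\rho(\tau)^2=\sum_{uv}\langle\theta_u-\theta_v+\tfrac12\rangle^2+B\sum_u\langle2\theta_u\rangle^2.$$

If all $\theta_u$ lie in $\frac12\mathbb Z$, the right-hand side is one quarter of the number of edges left uncut by the corresponding bipartition. We claim that

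$$|\rho_*^2-\nu/4|\le1/20.\tag{21}$$

For the lower bound, we may assume $\rho(\tau)^2\le e/4$. Then $\langle2\theta_u\rangle\le1/(20e)$, so each $\theta_u$ is within $1/(40e)$ of $\frac12\mathbb Z$. Rounding all $\theta_u$ to $\frac12\mathbb Z$ changes the edge sum by at most $1/20$. Hence $\rho(\tau)^2\ge\nu/4-1/20$.

For the upper bound, let $\chi\in\{0,1\}^n$ describe an optimal bipartition and take $\tau=\frac12\sum_u\chi_uM^{-u}$. Since $M$ is even, $\theta_u\in\mathbb Z+\chi_u/2+[0,1/M]$. Hence $\rho(\tau)^2\le\nu/4+(e+2Bn)/M$. This proves (21).

By bisection, find in polynomial time a rational $\alpha>0$ with

$$0<\zeta:=1-\alpha^2\|w\|_2^2\le(100e\|w\|_2)^{-2}.$$

Put $g=\alpha w$, and note that $1/(2\alpha)\le\|w\|_2$. Let

$$V:=\inf_{y\in\mathbb Z^m}\{\|y-h\|_2-g^\top(y-h)\},$$

which differs from the value in the theorem by the known constant $g^\top h$. For every vector $v$, expanding the square shows that

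$$\|v\|_2-g^\top v=\inf_{t>0}\Big\{\frac{\|v-tg\|_2^2}{2t}+\frac{\zeta t}2\Big\}.$$

Therefore

$$V=\inf_{t>0}\Big\{\frac{\rho(\alpha t)^2}{2t}+\frac{\zeta t}2\Big\}\ge\sqrt\zeta\,\rho_*.$$

By periodicity, some $t\in(\rho_*/\sqrt\zeta,\ \rho_*/\sqrt\zeta+1/\alpha]$ has $\rho(\alpha t)=\rho_*$. This choice gives $V\le\sqrt\zeta\rho_*+\zeta\|w\|_2$.

Now suppose $|\tilde V-V|\le\zeta$. Then

$$|\tilde V/\sqrt\zeta-\rho_*|\le2\sqrt\zeta\,\|w\|_2\le\frac1{50e}.$$

By (21), $\rho_*\le e$, so $|4\tilde V^2/\zeta-4\rho_*^2|<1/5$. Using (21) again, $|4\tilde V^2/\zeta-\nu|<2/5$. Rounding $4\tilde V^2/\zeta$ therefore yields $\nu$. □

### Appendix B.2: Proof of part (ii)

An *$a$-to-1 game* consists of a bipartite graph with nonnegative rational edge weights summing to 1, a label set for each side, and a map $\pi_e$ from left labels to right labels for each edge $e$. Each right label has at most $a$ preimages under $\pi_e$. A labeling satisfies $e=uv$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the game is the largest total weight that a labeling satisfies.

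For $a=2$ and every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$ [12, 17]. The same statement for $a=1$ is the Unique Games Conjecture.

Given a game, put $t=\lfloor m/a\rfloor$. For each left vertex $u$ and left label $\sigma$, introduce an integer variable $y_{u,\sigma}\ge0$, and require $\sum_\sigma y_{u,\sigma}=1$. The feasible vectors $y$ are the labelings of the left side.

Draw a right vertex $v$ with probability equal to the total weight of its edges. Then draw $t$ edges $e_i=u_iv$ at $v$ independently, in proportion to their weights. For each outcome and each right label $b$, create a cone with $h=0$ whose rows are

$$y_{u_i,\sigma},\qquad i=1,\dots,t,\quad\sigma\in\pi_{e_i}^{-1}(b),$$

keeping repetitions. Its cost coefficient is the probability of the outcome. There are polynomially many cones, each with at most $m$ rows.

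To obtain structure (c), number the left labels $1,2,\dots$ and substitute $y_{u,\sigma}=w_{u,\sigma}-w_{u,\sigma-1}$ with integral $w$. Give each cone its own copy of $w$, and equate the copies by linear constraints. Every nonzero row then has one entry $+1$ and one entry $-1$.

A left labeling costs $\mathbb E\sum_bn_b^{1/p}$, where $n_b$ counts the indices $i$ for which $\pi_{e_i}$ sends the label of $u_i$ to $b$.

Suppose the value is at least $1-\eta$, and take an optimal labeling. The label of $v$ contributes at most $t^{1/p}$. The other labels together contribute at most the number of violated edges among the $e_i$. So the cost is at most $t^{1/p}+\eta t$.

Suppose the value is at most $\eta$, and fix any left labeling. Let $q_v(b)$ be the probability that a random edge at $v$ sends its left label to $b$. Two independent edges at the random vertex $v$ give the same label with probability

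$$\mathbb E_v\sum_bq_v(b)^2\le\mathbb E_v\max_bq_v(b)\le\eta.$$

The sum $\sum_bn_b^{1/p}$ is at least the number of distinct labels that occur. This number is at least $t$ minus the number of coinciding pairs. So the cost is at least $t-\eta t^2$.

The ratio of the two bounds tends to $t^{1-1/p}$ as $\eta\to0$. Taking $a=2$ and $a=1$ proves the two claims. □
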